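\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Universal Dynamics and Strange Attractors Near Deadlock
in Large Symmetric Teams Using Drive-Based Motivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson and Reverdy proposed a motivation-based controller for recurrent
rendezvous, and their simulations suggested a strange attractor. We study
their symmetric system, in which $N$ identical agents are stationed at the
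vertices of a regular polygon. Given any smooth flow on a closed manifold,
we prove that the system reproduces its time-one map on an attracting
invariant manifold, up to neutral angles and an arbitrarily small $C^1$
error. This holds when the gain ratio $\sigma/\lambda$ is slightly above
one, $\lambda$ is small and $N$ is large. The initial condition alone
selects the flow. In particular, for an open set of gains and all large
$N$, there are at least $(2-\delta)^N$ robust asynchronous strange
attractors. These attractors lie near the deadlock configuration, and the
agents do not rendezvous on them. The case $N=3$ is not covered.
\end{abstract}

\section{Introduction}

Picture a team of identical survey robots with stations spaced evenly
around a circular lake. Each robot has two urges, one to be at its station
and one to join the others, and each urge grows while it is neglected. The
robots run the same program with the same gains. All that a robot knows
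about the team is its average position. An operator would like a list of
the things the team can end up doing, and so much symmetry suggests a short
one: stall, move in unison, or pass a wave around the lake. In this paper
we show that no list of this kind covers all team sizes.

The Motivation Dynamics framework of Reverdy and Koditschek \cite{RK,RVK}
replaces a task-switching automaton by a smooth vector field. For one agent
with two tasks, the intended behavior is a limit cycle. Thompson and
Reverdy \cite{TR} extended the framework to teams that alternate between
designated locations and rendezvous. In the symmetric case they found a
deadlock equilibrium and gave conditions for its instability. Beyond that
point their evidence is numerical. They report behavior suggestive of a
strange attractor, postulate an attractor that is neither synchronous nor a
fixed point \cite[Claim 3.9]{TR}, and ask for its characterization. We know
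of no earlier proof of chaos in this model.

Two other lines of work are relevant. Oscillator populations can have many
stable states, because each oscillator can lock to the mean field on one of
several branches \cite{Daido,KP,SA}. There, the assignment of oscillators
to branches stores a static pattern. Separately, many families of equations
realize arbitrary finite-dimensional dynamics once a nonlinearity, a
potential or a set of weights is designed for the target
\cite{Polacik,Vakulenko,Tao}. Closest to us is the idea of a fixed
reservoir with a designed readout that is fed back to it \cite{MJS}, which
has also been applied to oscillators \cite{dJNN}. The symmetric system of
\cite{TR} has no weights to design, only two gains and a team size. Our
starting point is that the assignment of agents to branches can play the
role of the readout.

Our contributions are two theorems about the unmodified symmetric system.
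Theorem~\ref{thm:main} shows that it emulates any given smooth flow on a
closed manifold, to any given accuracy, on exponentially many attracting
manifolds. It requires that the gains be just past the deadlock threshold,
that the values evolve slowly, and that the team be large.
Theorem~\ref{thm:strange} deduces the existence of robust strange
attractors, with any prescribed number of positive Lyapunov exponents, off
the synchronous subspace. For large teams this supplies the attractor
postulated in \cite{TR}. Our attractors have small amplitude, and we do not
identify the one seen in the three-agent simulations of \cite{TR}.

The proof has three ingredients. When the values are slow and the team is
large, each agent can exchange the roles of its two tasks independently of
the others. This gives every agent a sign, and the pattern of signs acts as
a weight in the centroid. Next, a weight concentrated at one station locks
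the phases of all agents, and the locked state has a fold at an
\emph{imaginary} station angle. Finally, by analytic continuation, real
agents can imitate agents placed near that fold, and those can be made to
carry arbitrary dynamics. Continuation in an oscillator's parameter also
appears in \cite{OA}, for a different purpose.

\section{Preliminaries}

Agent $k\in\{1,\dots,N\}$ has position $x_k\in\R^2$, motivation
$m_k\in[-1,1]$ and values $v_{k,1},v_{k,2}>0$. Its designated location is
$a_k=a(\theta_k)$, where $a(\theta)=(\cos\theta,\sin\theta)$ and
$\theta_k=2\pi k/N$. Write
\[
p_k=\frac{1+m_k}{2},\qquad
\alpha_k=\frac{v_{k,1}-v_{k,2}}{v_{k,1}+v_{k,2}},\qquad
\langle x\rangle=\frac1N\sum_j x_j .
\]
The symmetric system of \cite[Section 3]{TR}, with gains
$\sigma,\lambda>0$, is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_k&=p_k(a_k-x_k)+(1-p_k)(\langle x\rangle-x_k),\\
\dot m_k&=\sigma(1-m_k^2)(m_k+3\alpha_k),\\
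\dot v_{k,1}&=\lambda\bigl(\tfrac12|x_k-a_k|^2-v_{k,1}\bigr),\\
\dot v_{k,2}&=\lambda\bigl(\tfrac{N}{2(N-1)}|x_k-\langle x\rangle|^2-v_{k,2}\bigr).
\end{aligned}
\end{equation}
The \emph{synchronous subspace} consists of the states fixed by rotating
through $2\pi/N$ and shifting the indices. On it all agents have the same
motivation and values.

\subsection{Emulation}

We first say what it means for one flow to reproduce another.

\begin{definition}
Let $\Phi$ be a $C^1$ map on an open subset of a Banach space $E$. A
compact $C^1$ submanifold $\M$ without boundary is \emph{normally
attracting} if $\Phi$ restricts to a diffeomorphism of $\M$ and, for some
$n$ and at every point of $\M$, the map induced by $D\Phi^n$ on $E/T\M$ has
norm less than both $1$ and $\|(D\Phi^n|_{T\M})^{-1}\|^{-1}$. For a flow we
apply this to a time-$T$ map.
\end{definition}

We use the standard persistence theorem \cite{Fenichel,HPS}. For Banach
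spaces and noninvertible maps see \cite{BLZ1,BLZ2}.

\begin{theorem}\label{thm:persist}
Let $\M$ be normally attracting for $\Phi$, and let $\Phi_\vep\to\Phi$ in
$C^1$, uniformly on a neighborhood of $\M$. For small $\vep$, the map
$\Phi_\vep$ has a normally attracting manifold $\M_\vep$ that converges to
$\M$ in $C^1$ and uniformly attracts a fixed neighborhood of $\M$.
\end{theorem}

If $\Phi_\vep$ is a time map of a flow, then $\M_\vep$ is invariant under
that flow. Indeed, its image after a short time is $\Phi_\vep$-invariant
and lies in the attracted neighborhood.

\begin{definition}\label{def:emulate}
Let $G$ be a smooth vector field on a closed Riemannian manifold $B$, with
time-one map $g$. A flow \emph{$\delta$-emulates $G$ on $\M$} if $\M$ is a
normally attracting invariant manifold and there are $T>0$, a flat torus
$\T$ (possibly a point) and a $C^1$ diffeomorphism $\M\cong B\times\T$
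under which the time-$T$ map has $C^1$ distance less than $\delta$ from
$g\times\mathrm{id}$.
\end{definition}

The metric on $\T$ may be very small, so the angles are free to rotate. The
definition requires that they be nearly neutral and have almost no effect
on the $B$-coordinate.

By Theorem~\ref{thm:persist}, $\delta$-emulation survives small $C^1$
perturbations. It survives constant rescalings of time. It also passes from
$\dot x=V(x)$ to any \emph{torus extension} $\dot x=V(x)$,
$\dot\vartheta=\Omega(x)$, by giving the new angles a small enough metric.
The next lemma is a standard combination of averaging and fast-variable
elimination.

\begin{lemma}\label{lem:limit}
In Banach spaces, consider
\begin{equation}\label{eq:fastslow}
\dot x=f(x,y,t/\vep)+o(1),\qquad \vep\dot y=A(x,y)y+o(1)
\end{equation}
for $y$ in a small ball. Assume that $f$ and $A$ are smooth with bounded
derivatives, that $f$ is periodic in its last argument, and that the errors
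and their first derivatives in $(x,y)$ tend uniformly to zero as
$\vep\to0$. Assume $\|e^{tA(x,y)}\|\le e^{-ct}$ for $t\ge0$, where $c>0$.
The operator $A$ may depend on $\vep$ if these bounds are uniform.

If $T_\vep\to T>0$, the time-$T_\vep$ map converges in $C^1$ to
$(x,y)\mapsto(\Phi^T(x),0)$, where $\Phi^t$ is the flow of the mean of
$f(x,0,\cdot)$. In particular, suppose that $\Phi^t$ $\delta$-emulates $G$
with time $T$, and that the time-$T_\vep$ map is a time map of an
autonomous flow. Then that flow $\delta$-emulates $G$ for small $\vep$.
\end{lemma}

\begin{proof}
The logarithmic norm of $A$ is at most $-c$. By Gronwall's inequality,
$y(t)$ and its derivative with respect to the initial state are bounded by
$Ce^{-ct/(2\vep)}+o(1)$. Their integrated contribution to the $x$-equation
and its variational equation is therefore $o(1)$. So is the contribution of
the mean-zero part of $f(x,0,\cdot)$, by one integration by parts. A second
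use of Gronwall's inequality gives the convergence. Now apply
Theorem~\ref{thm:persist} to the limit map.
\end{proof}

\section{Large Symmetric Teams}

We measure time in units of $1/\lambda$ and put $s=\sigma/\lambda$, which
will stay near $1$. For a \emph{sign pattern} $\tau\in\{\pm1\}^N$, introduce
the coordinates
\[
\zeta_k=(\tau_km_k,\ \tau_k\alpha_k,\ \Sigma_k),\qquad
e_k=x_k-p_ka_k-(1-p_k)c,
\]
where
\[
\Sigma_k=4(v_{k,1}+v_{k,2}),\qquad
c=\frac{\langle pa\rangle}{\langle p\rangle}
 =\frac{\langle ma\rangle}{1+\langle m\rangle}.
\]
For $\zeta=(m,\alpha,\Sigma)$ define
\[
V(\zeta,r)=\Bigl(s(1-m^2)(m+3\alpha),\
-\frac r\Sigma\bigl(2m+(1+m^2)\alpha\bigr),\ (1+m^2)r-\Sigma\Bigr).
\]

\begin{lemma}\label{lem:signs}
Where all $|m_k|,|\alpha_k|,|\Sigma_k-1|,|e_k|$ are at most $1/2$, the
system \eqref{eq:model} reads
\begin{equation}\label{eq:coords}
\dot\zeta_k=V(\zeta_k,|a_k-c|^2)+R^1_k+N^{-1}R^2_k,\qquad
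\lambda\dot e_k=-e_k+(1-p_k)\langle e\rangle+\lambda R^3_k .
\end{equation}
Here $R^1$ vanishes at $e=0$. The maps $R^1,R^2,R^3$ and their derivatives
are bounded in the maximum norm, uniformly in $N$ and $\tau$.
\end{lemma}

\begin{proof}
The definition of $c$ gives $\langle x\rangle=c+\langle e\rangle$. The
second equation follows, with
$R^3_k=-\frac{d}{dt}(p_ka_k+(1-p_k)c)$. Moreover,
\[
x_k-a_k=e_k-(1-p_k)(a_k-c),\qquad
x_k-\langle x\rangle=e_k-\langle e\rangle+p_k(a_k-c).
\]
If $e=0$ and $N/(N-1)$ is replaced by $1$, the two values are thus driven
by $\frac18(1\mp m_k)^2|a_k-c|^2$. This yields $V$ when $\tau_k=1$. It also
yields $V$ when $\tau_k=-1$, because $V(\cdot,r)$ commutes with
$(m,\alpha,\Sigma)\mapsto(-m,-\alpha,\Sigma)$. Each remainder is a smooth
function of one agent's variables and of finitely many averages, which
gives the uniform bounds.
\end{proof}

To leading order, the signs enter \eqref{eq:coords} only through $c$, and
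there only through the functional
\[
L_\tau[\phi]=\frac1N\sum_k\tau_k\phi(\theta_k).
\]
We now treat this functional as a design parameter.

\subsection{The $\lambda\to0$, $N\to\infty$ Limit}

Let $\mathcal U\subset\C/2\pi\mathbb Z$ be a bounded connected open
neighborhood of the real circle $S^1$, symmetric under conjugation. Let
$\mathcal A$ be the real Banach algebra of bounded holomorphic functions on
$\mathcal U$ that are real on $S^1$. Let $\mathcal B$ be the algebra of all
bounded real functions on $S^1$, and put
$\mathcal E=\mathcal A\times\mathcal B$.

A \emph{weight} is a bounded linear functional $L$ on $\mathcal A$. Weights
and point evaluations act on $\mathcal E$ through the first factor. The
\emph{profile system} with weight $L$ is the following equation for
$\zeta=(m,\alpha,\Sigma)\in\mathcal E^3$ near $(0,0,1)$:
\begin{equation}\label{eq:profile}
\dot\zeta=V(\zeta,r),\qquad r=1-2a\cdot c+|c|^2,\qquad
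c=\frac{L[ma]}{1+L[m]} .
\end{equation}

The factor $\mathcal B$ describes test agents, which feel $c$ but do not
affect it. It will give stability against perturbations of individual
agents. All equations and coordinate changes below preserve the diagonal
$\{(\phi,\phi|_{S^1})\}\subset\mathcal E$. We always apply persistence
inside the diagonal, but require normal attraction in the whole space. This
is legitimate because normal attraction is an open condition on the map and
the manifold together.

Bars, real parts and squared moduli of profiles refer to the
complexification of $\mathcal E$. In other words, they are computed on
$S^1$ and then continued analytically. We extend $L$ complex linearly. Put
\[
\omega=\sqrt5,\qquad \chi=\frac{373}{11\omega},\qquad
\beta_1=\frac{-22+2i\omega}{21},\qquad \beta_2=\frac{-6-2i\omega}{21}.
\]
For a complex profile $z$, define $\mathcal Cz=2a\cdot L[za]$ and
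\begin{equation}\label{eq:UPsi}
U=\mathcal Cz,\qquad
\Psi=U^2+\beta_1\bigl(L[z]U+\tfrac12L[Uz]\bigr)+\beta_2\,\mathcal C(Uz).
\end{equation}

The deadlock $(0,0,1)$ of \eqref{eq:profile} loses stability at $s=1$. In
Appendix~\ref{app:nf} we show that, with
$m\approx ze^{i\omega t}+\bar ze^{-i\omega t}$, the cubic normal form there
is
\begin{equation}\label{eq:nf}
\dot z=\frac{1+i\omega}{2}(s-1)z-\frac{11}{42}(1+i\chi)|z|^2z
-\frac{i\omega}{2}\Bigl(\frac23|U|^2z+\Psi\bar z\Bigr).
\end{equation}
For small weights this reduces to an equation for phases, as in \cite{AR}.
The \emph{phase system} with weight $L$, on
$\{\psi\in\mathcal E:\psi(0)=0\}$, is
\begin{equation}\label{eq:phase}
\dot\psi=H-H|_{\theta=0},\qquad
H=-\frac23|U|^2-\re\bigl[(1-i\chi)\Psi e^{-2i\psi}\bigr],
\end{equation}
where $U$ and $\Psi$ are computed from $z=e^{i\psi}$.

\begin{lemma}\label{lem:lift}
Suppose that the phase system with weight $L$ $\delta$-emulates $G$. For
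every small $\vep>0$ there is $s_0>1$ such that the profile system with
weight $\vep L$ $\delta$-emulates $G$ whenever $1<s<s_0$. On the emulating
manifold, $\zeta=(0,0,1)+O(\sqrt{s-1})$, and $(m,\alpha)$ has no zero on
$S^1$.
\end{lemma}

\begin{proof}
Scaling $z$ by $\sqrt{s-1}$ and time by $1/(s-1)$ replaces $s-1$ by $1$ in
\eqref{eq:nf}. Replacing $L$ by $\vep L$ multiplies the last term by
$\vep^2$. Write $z=\sqrt{21/11}\exp((1+i\chi)\varrho+i\Theta)$ with
$\varrho,\Theta\in\mathcal E$. Then $\dot\varrho=\re(\dot z/z)$ and
$\dot\Theta=\im[(1-i\chi)\dot z/z]$, so
\[
\dot\varrho=\tfrac12(1-e^{2\varrho})+O(\vep^2),\qquad
\dot\Theta=\frac{\omega-\chi}{2}
+\frac{21\omega}{22}\vep^2\bigl(H+O(\varrho)\bigr).
\]
These equations are unchanged by adding a constant to $\Theta$. They are
therefore a circle extension of a system for $\varrho$ and
$\psi=\Theta-\Theta(0)$. Lemma~\ref{lem:limit} applies to that system, with
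fast variable $\varrho$ and limit \eqref{eq:phase}. Hence the scaled normal
form $\delta$-emulates $G$ for small $\vep$. On its manifold, $z$ is
bounded away from zero on $S^1$.

Fix such an $\vep$. Write \eqref{eq:profile} in the coordinates $(z,y)$ of
Lemma~\ref{lem:nf}, scale both by $\sqrt{s-1}$, and scale time as above.
The result has the form \eqref{eq:fastslow}, with small parameter $s-1$,
$A=-I$ and errors $O(\sqrt{s-1})$. Round the time of the map so that
$e^{i\omega t}=1$ at its end. It is then a time map of \eqref{eq:profile},
and Lemma~\ref{lem:limit} applies. Finally, $(m,\alpha)$ is to leading
order an invertible real linear function of $ze^{i\omega t}$, pointwise on
$S^1$.
\end{proof}

\subsection{Phase Locking}

The right side of \eqref{eq:phase} has the form
$\HH(\theta,\psi(\theta);Z)$. Here $Z$ lists the real numbers
$L[\phi\cos\psi]$ and $L[\phi\sin\psi]$, with $\phi$ running through a
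basis of the real trigonometric polynomials of degree at most two. Moreover,
\[
\HH=h_0+h_1\cos2\psi+h_2\sin2\psi,
\]
where the $h_j$ are real trigonometric polynomials in $\theta$ whose
coefficients are polynomial in $Z$. Thus $\HH$ is entire in
$(\theta,\psi)$, we have $\HH(0,0;Z)=0$, and
\begin{equation}\label{eq:Q}
(\partial_\psi\HH)^2=4Q(\theta;Z)\quad\text{on }\{\HH=0\},\qquad
Q=h_1^2+h_2^2-h_0^2 .
\end{equation}

The simplest weight is $L[\phi]=\phi(0)$. For this weight $Z$ is a constant
$Z_0$, and we write $\HH_0=\HH(\cdot,\cdot;Z_0)$. The next lemma is proved
by computation in Appendix~\ref{app:lock}.

\begin{lemma}\label{lem:lock}
There are a purely imaginary $\theta_*\ne0$ and a continuous even real
function $\psi_0$ on $S^1\cup[-\theta_*,\theta_*]$, with $\psi_0(0)=0$ and
$\HH_0(\theta,\psi_0(\theta))=0$, that have the following properties. Write
$\psi_*=\psi_0(\theta_*)$.
\begin{enumerate}
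\item[(a)] $\partial_\psi\HH_0(\theta,\psi_0(\theta))<0$ for
$\theta\neq\pm\theta_*$.
\item[(b)] At $(\theta_*,\psi_*)$ we have $\partial_\psi\HH_0=0$ and
$\partial_\theta\HH_0\ne0$, and $q_*=\frac12\partial_\psi^2\HH_0$ is real
and nonzero. The zero of $Q(\cdot;Z_0)$ at $\theta_*$ is simple.
\item[(c)] Let $L[\phi]=\phi(0)+\re(w\phi(\theta_*))$ and
$\psi(\theta_*)=\psi_*+W$, where $w,W\in\C$. The part of
$\HH(\theta_*,\psi_*;Z)$ that is real bilinear in $(w,W)$ equals
$K_1\re(wW)+iK_2\im(wW)$, where $K_1,K_2$ are real and $K_1K_2<0$.
\end{enumerate}
\end{lemma}

\subsection{Choosing the Weight}

We will use the fold at $\theta_*$ to create a very degenerate equilibrium
that is stable in all other directions.

\begin{definition}\label{def:nil}
A smooth family of vector fields with a smoothly varying equilibrium
\emph{unfolds a nilpotent point of order $n$} if, at some parameter value,
\begin{enumerate}
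\item[(i)] the linearization has one Jordan block of size $n$ at zero, and
the rest of its spectrum lies in a compact subset of the open left
half-plane;
\item[(ii)] the left null vector does not annihilate the quadratic part of
the field evaluated at the right null vector;
\item[(iii)] the map from parameters to the monic polynomial whose roots
are the $n$ small eigenvalues is a submersion.
\end{enumerate}
\end{definition}

This property survives small smooth perturbations of the family that keep
the equilibrium. Indeed, (iii) restores the $n$ zero eigenvalues at a
nearby parameter, and the remaining conditions are open.

By Lemma~\ref{lem:nil} in Appendix~\ref{app:real}, for every $G$ and
$\delta$ there is an $n\ge3$ such that any such family contains a system
that $\delta$-emulates $G$. So we need nilpotent points of every order.

\begin{lemma}\label{lem:riccati}
Let $K_1K_2<0$ and $n\ge3$. The family on $\C^n$ given by
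\begin{equation}\label{eq:riccati}
\dot W_j=-jW_j+W_j^2+K_1\re\sum_kF_kW_k+iK_2\im\sum_kF_kW_k,
\qquad 1\le j\le n,
\end{equation}
with parameter $F\in\C^n$, unfolds a nilpotent point of order $n$ at $W=0$.
\end{lemma}

\begin{proof}
Put
\[
\Pi(p)=\prod_j(p+j),\qquad S_1(p)=\sum_j\frac{\re F_j}{p+j},\qquad
S_2(p)=\sum_j\frac{\im F_j}{p+j}.
\]
As $F$ varies, $\Pi S_1$ and $\Pi S_2$ range over all real polynomials of
degree less than $n$. By the matrix determinant lemma, the characteristic
polynomial on $\R^{2n}$ is $\Pi^2\Delta$, where
\[
\Delta=(1-K_1S_1)(1-K_2S_1)+K_1K_2S_2^2 .
\]

Start with $S_2=0$ and $K_1S_1=1-p^n/\Pi$. With $\kappa=-K_2/K_1>0$ we get
\[
\Pi^2\Delta=p^n\bigl((1+\kappa)\Pi-\kappa p^n\bigr).
\]
The second factor has no zero with $\re p\ge0$, since $|\Pi(p)|>|p|^n$
there. A variation $\delta S_1$ changes $\Delta$ by
$-K_1(1-K_2S_1)\,\delta S_1$ modulo $p^n$. This map is invertible, so $S_1$
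controls the first $n$ Taylor coefficients of $\Delta$. That is condition
(iii).

Now take $S_2=\eta p/\Pi$ with $\eta\neq0$ small. Use the implicit function
theorem to adjust $S_1$ so that again $\Delta=O(p^n)$. The other $n$ roots
remain stable, (iii) persists, and
\begin{equation}\label{eq:S1}
1-K_1S_1=-\frac{K_1K_2S_2^2}{1-K_2S_1}+O(p^n).
\end{equation}
We have $S_2(0)=0$, $K_1S_1(0)=1$ and $K_2S_1(0)\neq1$. Hence the kernel is
the real line through $W_j=1/j$, which proves (i).

The left null vector is $W\mapsto\re\sum_jF_jW_j/j$. The quantity in (ii)
is therefore $\sum_j\re F_j/j^3$, which is the coefficient of $p^2$ in
$S_1$. It is nonzero by \eqref{eq:S1}, because $n\ge3$ and $S_2$ has a
simple zero at $0$.
\end{proof}

\begin{lemma}\label{lem:weight}
For every $G$ and $\delta>0$ there are a domain $\mathcal U$ and a
continuous function $f:S^1\to\R$ such that the phase system with weight
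$L_f[\phi]=\frac1{2\pi}\int_{S^1}f\phi\,d\theta$ $\delta$-emulates $G$.
\end{lemma}

\begin{proof}
Let $n$ be given by Lemma~\ref{lem:nil}.

\emph{Step 1: agents at complex angles.} Consider the weights
\begin{equation}\label{eq:virtual}
L[\phi]=\phi(0)+h\sum_{j=1}^n\re\bigl(F_j\phi(\theta^j)\bigr),
\end{equation}
where $h>0$ is small and $F$ is near the value found in
Lemma~\ref{lem:riccati}. Now $Z$ depends on $\psi$ only through the values
$\psi(\theta^j)\in\C$, so these values satisfy a closed system.

We choose the angles $\theta^j$ and the equilibrium values $\psi^j$
together, by solving
\[
\HH(\theta^j,\psi^j;Z)=0,\qquad
\partial_\psi\HH(\theta^j,\psi^j;Z)=-hj,\qquad 1\le j\le n .
\]
At $h=0$ these equations decouple and are solved by $(\theta_*,\psi_*)$.
Their Jacobian is invertible by Lemma~\ref{lem:lock}(b). So there is a
solution $(\theta^j,\psi^j)=(\theta_*,\psi_*)+O(h)$, smooth in $(h,F)$. The
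$\theta^j$ are distinct by \eqref{eq:Q}.

Put $\psi(\theta^j)=\psi^j+hW_j/q_*$ and use the time $ht$. The variation
of $Z$ with $W$ is $O(h^2)$. Taylor's formula and Lemma~\ref{lem:lock}(c)
give \eqref{eq:riccati}, up to an error that vanishes at $W=0$ and is
$O(h)$ with all its derivatives in $(W,F)$. Hence, for small $h$, the
closed system unfolds a nilpotent point of order $n$.

\emph{Step 2: the rest of the profile.} Let $Z$ have its equilibrium value,
which is $Z_0+O(h)$. Away from $\pm\theta_*$, the implicit function theorem
continues $\psi_0$ to a holomorphic solution $\psi_e$ of
$\HH(\theta,\psi_e;Z)=0$ near $S^1\cup[-\theta_*,\theta_*]$. This solution
is real on $S^1$ and vanishes at $0$. Along it,
$\gamma=-\partial_\psi\HH$ has positive real part.

Near $(\theta_*,\psi_*)$, Lemma~\ref{lem:lock}(b) shows that $\gamma$ is a
coordinate on the curve $\{\HH=0\}$ and that $Q$ is a coordinate on the
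$\theta$-plane. Both statements hold on neighborhoods independent of $h$.
By \eqref{eq:Q}, the half $\{\re\gamma>0\}$ of the curve is the graph of a
holomorphic function over a $Q$-disc slit along $\{Q\le0\}$. The slit disc
is connected. The graph continues $\psi_e$ and contains every
$(\theta^j,\psi^j)$. Near $-\theta_*$ we use the conjugate construction.

Fix $h$. Choose a connected symmetric $\mathcal U$ that contains $S^1$ and
all the $\theta^j$, and whose closure lies in the domain of $\psi_e$. Then
$\re\gamma$ has a positive lower bound on $\mathcal U$. The same
$\mathcal U$ works for $F$ near the nilpotent value.

The profile $\psi_e$ is an equilibrium of \eqref{eq:phase} in the diagonal.
Evaluation at the $\theta^j$ maps the phase system onto the closed system
of Step 1. On the kernel of this evaluation, the linearization is
multiplication by $-\gamma$, which is exponentially stable. Therefore
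\eqref{eq:phase} itself unfolds a nilpotent point of order $n$, with a
center manifold in the diagonal. By Lemma~\ref{lem:nil}, it
$\delta$-emulates $G$ for some weight $L$ of the form \eqref{eq:virtual}.

\emph{Step 3: return to real angles.} Consider the real Hilbert space of
square-integrable holomorphic functions on $\mathcal U$ that are real on
$S^1$. Both $L$ and the functionals $L_f$ are continuous on it. A function
annihilated by every $L_f$ vanishes on $S^1$, and hence on the connected
set $\mathcal U$. So the $L_f$ are dense in the dual of this space.

Since $\mathcal A$ embeds continuously in the Hilbert space, $L$ is a limit
of weights $L_f$ in the norm of $\mathcal A^*$. The vector field
\eqref{eq:phase} depends continuously on the weight, in $C^1$ on bounded
sets. Theorem~\ref{thm:persist} completes the proof.
\end{proof}

\subsection{The Case of Finite $N$ and Positive $\lambda$}

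We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a smooth vector field on a closed manifold, and let
$0<\delta<1$. There is $s_0>1$ with the following property. For every
compact interval $I\subset(1,s_0)$ there are $\lambda_0>0$ and $N_0$ such
that, whenever
\[
\sigma/\lambda\in I,\qquad 0<\lambda<\lambda_0,\qquad N\ge N_0,
\]
the system \eqref{eq:model} $\delta$-emulates $G$ on each of at least
$(2-\delta)^N$ pairwise disjoint manifolds. These manifolds do not meet the
synchronous subspace. On each of them $|x_k-a_k/2|<\delta$ for all $k$.
\end{theorem}

\begin{proof}
Take $f$ from Lemma~\ref{lem:weight}. Choose $\vep$ small enough for
Lemma~\ref{lem:lift} and such that $2/(1+\vep\|f\|_\infty)>2-\delta/2$. Put
$L=\vep L_f$, and take $s_0$ from Lemma~\ref{lem:lift}. Fix $s\in(1,s_0)$,
and let $\M$ be the emulating manifold of \eqref{eq:profile}. It lies in
the diagonal, so we regard it as a subset of $\mathcal A^3$. By decreasing
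$s_0$ we can make $\M$ as close to $(0,0,1)$ as we wish.

\emph{Step 1: a phase space independent of $N$.} Fix a sign pattern $\tau$.
We enlarge \eqref{eq:coords} by variables that do not act on the $N$
agents. At each $\theta\in S^1$ other than the $\theta_k$, add an agent
with station $a(\theta)$ and sign $+1$. It obeys the same equations but is
left out of all averages. The states of all the agents form an element
$(\zeta',e)$ of $\mathcal B^3\times\mathcal B^2$. Add also a profile
$\zeta\in\mathcal A^3$ that obeys
$\dot\zeta=V(\zeta,1-2a\cdot c+|c|^2)$, where
$c=L_\tau[m'a]/(1+L_\tau[m'])$ is computed from the $N$ agents.

Put
\[
h=(\lambda+1/N)^{1/3},\qquad \zeta'=\zeta|_{S^1}+h\eta,\qquad e=h^2y,
\qquad d=h+\|L_\tau-L\|_{\mathcal A^*}.
\]
We have $1/(Nh)\le h^2$ and $\lambda/h^2\le h$, and $L_\tau$ has norm one
on $\mathcal B$. So Lemma~\ref{lem:signs} gives
\begin{align*}
\dot\zeta&=V(\zeta,r)+O(d),\\
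\dot\eta&=\partial_\zeta V(\zeta,r)\,\eta+O(d),\\
\lambda\dot y&=-y+(1-p)\langle y\rangle+O(h),
\end{align*}
where $r$ is computed from $\zeta$ and $L$ as in \eqref{eq:profile}. The
error bounds hold in $C^1$ for $\zeta$ near $\M$ and bounded $(\eta,y)$,
uniformly in $N$ and $\tau$.

Since $0\le1-p\le3/4$, the operator in the last equation contracts the
supremum norm at rate $1/4$. The first two equations, without their errors,
are the profile system linearized transversally to the diagonal. They have
the same derivative along $\M\times\{0\}$ as the profile system, so they
$\delta$-emulate $G$ on that manifold.

By Lemma~\ref{lem:limit}, there is $d_0>0$ such that the enlarged system
$\delta$-emulates $G$ whenever $d<d_0$. Its manifold $\M_\tau$ tends to
$\M\times\{0\}\times\{0\}$ in $C^1$ as $d\to0$. A small change of $s$ can
be absorbed in the errors, so by compactness all choices can be made
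uniformly for $s\in I$.

\emph{Step 2: removing the added variables.} Let $\pi$ send a state of the
enlarged system to the coordinates $(\zeta_k,e_k)$ of the $N$ agents. This
is a linear surjection onto $\R^{5N}$, and it maps solutions to solutions
of \eqref{eq:coords}.

By the identity theorem, evaluations at real angles separate points and
tangent vectors of $\M$. By compactness, finitely many of these evaluations
embed $\M$. Evaluating $\zeta+h\eta$ at the nearest $\theta_k$ instead
changes them by $O(h+1/N)$ in operator norm. Embeddings of a compact
manifold form a $C^1$-open set, so $\pi$ embeds $\M_\tau$ when $d$ is
small.

Thus $\pi\M_\tau$ is invariant and carries the same flow as $\M_\tau$. Its
normal bundle is a quotient of the normal bundle of $\M_\tau$, compatibly
with the linearized flows, so it is normally attracting. Hence
\eqref{eq:model} $\delta$-emulates $G$ on $\pi\M_\tau$. The bound on
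$|x_k-a_k/2|$ holds because $m_k$, $c$ and $e_k$ are small.

\emph{Step 3: counting.} Choose the $\tau_k$ independently at random, with
means $\vep f(\theta_k)$. For each continuous $\phi$, Chebyshev's
inequality gives $L_\tau[\phi]\to L[\phi]$ in probability as $N\to\infty$.
The unit ball of $\mathcal A$ is relatively compact in $C(S^1)$, so
$\|L_\tau-L\|_{\mathcal A^*}\to0$ in probability. For large $N$ and small
$\lambda$, the condition $d<d_0$ therefore has probability at least $1/2$.
No single pattern has probability above $((1+\vep\|f\|_\infty)/2)^N$. So at
least $\frac12(2-\delta/2)^N$ patterns satisfy it.

On $\M$, the functions $(m,\alpha)$ are equicontinuous and bounded away
from zero on $S^1$. After decreasing $d_0$, it follows that at every point
of $\pi\M_\tau$
\[
\operatorname{sign}(m_km_{k+1}+\alpha_k\alpha_{k+1})=\tau_k\tau_{k+1}.
\]
Hence $\pi\M_\tau$ and $\pi\M_{\tau'}$ are disjoint unless
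$\tau'=\pm\tau$. For the same reason, $\pi\M_\tau$ misses the synchronous
subspace unless $\tau$ is constant. This leaves at least
$\frac14(2-\delta/2)^N-1$ manifolds, which exceeds $(2-\delta)^N$ for large
$N$.
\end{proof}

The conclusion holds for all $s$ close to $1$, and then for all small
$\lambda$ and all large $N$. Consequently, given finitely many target
flows, a single team with fixed gains emulates each of them. Its initial
condition determines which one it follows.

\subsection{Strange Attractors and Asynchronicity}

By an \emph{attractor} we mean a compact, invariant, asymptotically stable
set.

\begin{theorem}\label{thm:strange}
Fix an integer $j\ge1$ and $0<\delta<1$. There are a nonempty open set of
gains $(\sigma,\lambda)$ and an $N_0$ such that, for these gains and all
$N\ge N_0$, the system \eqref{eq:model} has at least $(2-\delta)^N$
pairwise disjoint attractors with the following properties.
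\begin{enumerate}
\item[(a)] The attractor does not meet the synchronous subspace.
\item[(b)] At each of its points, a $j$-dimensional space of tangent
vectors grows at a uniform exponential rate. In particular, the attractor
contains no stable periodic orbit.
\item[(c)] The flow on the attractor has positive topological entropy.
\end{enumerate}
For fixed $N$ and gains, these conclusions persist under all sufficiently
small $C^1$ perturbations of \eqref{eq:model}.
\end{theorem}

\begin{proof}
Let $G$ have a hyperbolic attractor with $j$ unstable directions. For
example, extend Smale's solenoid map to $S^3$ and suspend the product of
$j$ copies. The attractor has a neighborhood $O$ with
$g(\overline O)\subset O$. It also has a continuous cone field on
$\overline O$, about the unstable bundle, which some iterate of $Dg$ maps
strictly into itself and expands by a factor greater than $2$.

Add the torus directions to the complement of the unstable bundle. A
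further iterate of $g\times\mathrm{id}$ then has the same properties on
$\overline O\times\T$. They are shared by all maps within some $C^1$
distance $\delta'\le\delta$ of $g\times\mathrm{id}$. The number $\delta'$
does not depend on $\T$, since the derivative along $\T$ is the identity.

Apply Theorem~\ref{thm:main} with accuracy $\delta'$. In each manifold,
take the maximal invariant set of the time-$T$ map in $O\times\T$. It is
asymptotically stable inside an asymptotically stable manifold, and hence
in the full phase space. It is invariant under the flow by the argument
after Theorem~\ref{thm:persist}. Theorem~\ref{thm:main} gives (a), and the
cone field gives (b).

For (c), take a small $j$-disc tangent to the cones. Its images remain
tangent to the cones, so they are Lipschitz graphs on a uniform small
scale. Distances along them at least double with each application of the
chosen iterate. After $n$ applications this gives at least a constant times
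$2^n$ uniformly separated orbit segments. So the entropy on
$\overline O\times\T$ is positive. By the variational principle, it equals
the entropy on the maximal invariant set.

Persistence follows from Theorem~\ref{thm:persist}, since $\delta'$-emulation
and (a) are open conditions.
\end{proof}

\section{Discussion}

We have shown that the symmetric rendezvous system of \cite{TR} has
asynchronous strange attractors once the team is large. Moreover, a
description of its attractors valid for all gains and team sizes would have
to accommodate approximations of every smooth flow on a closed manifold.
For a designer, the practical message is that identical gains and a
symmetric layout do not force simple behavior. Just past the deadlock
threshold, a large team can oscillate forever, chaotically and stably, with
every agent near the midpoint between its station and the center.

Three questions remain open here. First, our proof passes through several
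successive limits and gives no useful bound on $N_0$. It does not decide
whether three identical agents can have a strange attractor.

Second, our attractors have small amplitude. The sign symmetry of
Lemma~\ref{lem:signs} holds for every value of $\sigma/\lambda$, but we
have verified phase locking only near $\sigma/\lambda=1$. It would be
interesting to find strange attractors on which the agents actually meet.

Third, we prove uniform expansion and positive entropy, but not
transitivity or the existence of a physical measure. These finer properties
depend on the motion of the neutral angles, which we do not control.

\begin{thebibliography}{99}

\bibitem{AR} P.~Ashwin and A.~Rodrigues. Hopf normal form with $S_N$
symmetry and reduction to systems of nonlinearly coupled phase oscillators.
\emph{Physica D} 325, 2016.

\bibitem{BIR} P.~G. Barrientos, S.~Ib\'a\~nez, and J.~A. Rodr\'iguez.
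Heteroclinic cycles arising in generic unfoldings of nilpotent
singularities. \emph{J. Dynam. Differential Equations} 23, 2011.
arXiv:1507.06249.

\bibitem{BLZ1} P.~W. Bates, K.~Lu, and C.~Zeng. Existence and persistence
of invariant manifolds for semiflows in Banach space. \emph{Mem. Amer.
Math. Soc.} 135(645), 1998.

\bibitem{BLZ2} P.~W. Bates, K.~Lu, and C.~Zeng. Persistence of overflowing
manifolds for semiflow. \emph{Comm. Pure Appl. Math.} 52, 1999.

\bibitem{CL} Y.~Choi and V.~G. LeBlanc. Toroidal normal forms for
bifurcations in retarded functional differential equations I. \emph{J.
Differential Equations} 227, 2006.

\bibitem{Daido} H.~Daido. Multibranch entrainment and scaling in large
populations of coupled oscillators. \emph{Phys. Rev. Lett.} 77:1406, 1996.

\bibitem{dJNN} T.~G. de~Jong, H.~Notsu, and K.~Nakajima. Harnessing
omnipresent oscillator networks as computational resource.
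arXiv:2502.04818, 2025.

\bibitem{Fenichel} N.~Fenichel. Persistence and smoothness of invariant
manifolds for flows. \emph{Indiana Univ. Math. J.} 21, 1971.

\bibitem{HPS} M.~W. Hirsch, C.~C. Pugh, and M.~Shub. \emph{Invariant
Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.

\bibitem{KP} M.~Komarov and A.~Pikovsky. Finite-size-induced transitions to
synchrony in oscillator ensembles with nonlinear global coupling.
\emph{Phys. Rev. E} 92:020901(R), 2015.

\bibitem{MJS} W.~Maass, P.~Joshi, and E.~D. Sontag. Computational aspects
of feedback in neural circuits. \emph{PLoS Comput. Biol.} 3:e165, 2007.

\bibitem{OA} E.~Ott and T.~M. Antonsen. Low dimensional behavior of large
systems of globally coupled oscillators. \emph{Chaos} 18:037113, 2008.

\bibitem{Polacik} P.~Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets
and chaos in scalar parabolic equations. \emph{J. Differential Equations}
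119, 1995.

\bibitem{RK} P.~B. Reverdy and D.~E. Koditschek. A dynamical system for
prioritizing and coordinating motivations. \emph{SIAM J. Appl. Dyn. Syst.}
17, 2018. arXiv:1703.01662.

\bibitem{RVK} P.~B. Reverdy, V.~Vasilopoulos, and D.~E. Koditschek.
Motivation dynamics for autonomous composition of navigation tasks.
\emph{IEEE Trans. Robotics} 37, 2021.

\bibitem{SA} P.~S. Skardal and A.~Arenas. Abrupt desynchronization and
extensive multistability in globally coupled oscillator simplices.
arXiv:1903.12131, 2019.

\bibitem{Tao} T.~Tao. On the universality of potential well dynamics.
\emph{Dyn. Partial Differ. Equ.} 14, 2017.

\bibitem{TR} C.~Thompson and P.~Reverdy. Multi-agent recurrent rendezvous
using drive-based motivation. arXiv:2109.13408, 2021.

\bibitem{Vakulenko} S.~A. Vakulenko. Dissipative systems generating any
structurally stable chaos. \emph{Adv. Differential Equations} 5, 2000.

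\end{thebibliography}

\begin{appendices}

\section{Normal Form at Deadlock}\label{app:nf}

This appendix derives \eqref{eq:nf}. We count $s-1$ as a quantity of second
order.

\begin{lemma}\label{lem:nf}
Near $(0,0,1)$ and $s=1$ there are coordinates $(ze^{i\omega t},y)$ for
\eqref{eq:profile} in which $z$ satisfies \eqref{eq:nf} up to terms of
fourth order, and $\dot y=-y$ up to terms of at least second order. To
first order, $m=2\re(ze^{i\omega t})$ and
$3\alpha=2\re((i\omega-1)ze^{i\omega t})$.
\end{lemma}

\begin{proof}
Put $\varsigma=\Sigma-1$, $\rho=r-1$ and $D=d/dt$. At $s=1$ the
linearization is
\[
\dot m=m+3\alpha,\qquad \dot\alpha=-2m-\alpha,\qquad
\dot\varsigma=-\varsigma-\mathcal Cm .
\]
It acts as the scalars $i\omega$, $-i\omega$ and $-1$ on three
complementary subspaces. Polynomial changes of variables therefore remove
the nonresonant terms through third order just as in finite dimensions,
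with bounded multilinear maps in place of monomials. The resonant terms in
the $z$-equation are of the types $(s-1)z$ and $zz\bar z$. We compute them
by matching harmonics.

Let $\mathcal N=(s-1-m^2)\dot m$, so that $3\alpha=\dot m-m-\mathcal N$
through third order. Equation \eqref{eq:profile} gives exactly
\[
(1+D)(\Sigma\alpha)=-2rm,\qquad (1+D)\Sigma=(1+m^2)r .
\]
Eliminating $\alpha$ gives, through third order,
\begin{equation}\label{eq:second}
\ddot m+5m=-D(\varsigma\dot m)-5\rho m+m^3+(1+D)\mathcal N .
\end{equation}
Through second order we also have
\[
(1+D)\varsigma=\rho+m^2,\qquad
\rho=-\mathcal Cm+L[m]\,\mathcal Cm+\tfrac12L[m\,\mathcal Cm].
\]

Let the subscript $\ell$ denote the coefficient of $e^{i\ell\omega t}$. At
first order, $m_1=z$, $\rho_1=-U$ and $\varsigma_1=-U/(1+i\omega)$. At
second order, \eqref{eq:second} gives $m_0=U\bar z+\bar Uz$ and
$-15m_2=(10\varsigma_1-5\rho_1)z$. Thus
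\[
m_2=\nu Uz,\qquad
\nu=\frac{1-i\omega}{3(1+i\omega)}=-\frac{2+i\omega}{9},
\]
and
\[
\rho_2=L[z]U+\tfrac12L[Uz]-\nu\,\mathcal C(Uz),\qquad
\varsigma_0=\rho_0+2|z|^2,\qquad
\varsigma_2=\frac{\rho_2+z^2}{1+2i\omega}.
\]

At third order, the first harmonic of \eqref{eq:second} is
\begin{align*}
2i\omega\dot z={}&(10\bar\varsigma_1-5\bar\rho_1)m_2-5\rho_1m_0
+5(\varsigma_0-\rho_0)z-5(\varsigma_2+\rho_2)\bar z\\
&+(8-i\omega)|z|^2z+(i\omega-5)(s-1)z .
\end{align*}
The first term equals $-15|\nu|^2|U|^2z=-\frac53|U|^2z$. The second equals
$5U^2\bar z+5|U|^2z$. We also have $-1-1/(1+2i\omega)=\beta_1$ and
$-\nu\beta_1=\beta_2$, so that $U^2+\beta_1\rho_2=\Psi$. Collecting terms,
\[
2i\omega\dot z=(i\omega-5)(s-1)z+\frac{373-11i\omega}{21}|z|^2z
+\frac{10}{3}|U|^2z+5\Psi\bar z .
\]
Division by $2i\omega$ gives \eqref{eq:nf}.
\end{proof}

\section{Computation of the Locked State}\label{app:lock}

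\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Put $u=2\cos\theta$ and $\Gamma=1-i\chi$, and note that $\chi>15$. For the
weight $L[\phi]=\phi(0)$, with $z(0)=1$, we have $U=u$, $L[z]=1$,
$L[Uz]=2$ and $\mathcal C(Uz)=2u$. Hence $\Psi$ equals
\[
\Psi_0=\frac{X+iY}{21},\qquad X=21u^2-34u-22,\qquad Y=2\omega(1-u).
\]
At $u=2$ we have $\Psi_0=\beta_2$, with $\re(\Gamma\beta_2)=-116/33$ and
$\im(\Gamma\beta_2)>0$. So $H|_{\theta=0}=28/33$, and
\[
\HH_0=-b-\re E,\qquad b=\frac23\Bigl(u^2+\frac{14}{11}\Bigr),\qquad
E=\Gamma\Psi_0e^{-2i\psi}.
\]
This is a real polynomial in $u$ for each real $\psi$. The formula is
therefore also valid for real $u>2$, that is, for imaginary $\theta$. We
have $\partial_\psi\HH_0=-2\im E$ and $\partial_\psi^2\HH_0=4\re E$.

\emph{Parts (a) and (b).} The function $Q=|\Gamma\Psi_0|^2-b^2$ is a
positive multiple of
\[
q(u)=X^2+Y^2-C\Bigl(u^2+\frac{14}{11}\Bigr)^2,\qquad
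C=\frac{196}{1+\chi^2}\in(0.84,\,0.85).
\]
On $[-2,0]$ we have $Y>u^2+14/11$, and on $[0,2]$ we have $-X>u^2+14/11$.
In each case the difference is concave and positive at the endpoints. So
$q>0$ on $[-2,2]$.

On $[2,2.09]$ we have $X<-1.3$ and $X'\ge50$, so
$q'\le2XX'+40(u-1)<0$. Also $q(2.09)<1.8+23.8-26.7<0$. Hence $q$ has a
simple zero $u_*\in(2,2.09)$ and is positive on $[-2,u_*)$.

Choose an imaginary $\theta_*$ with $2\cos\theta_*=u_*$. Define $\psi_0$ as
a continuous function of $u\in[-2,u_*]$ by $E=-b+i\sqrt Q$, with
$\psi_0=0$ at $u=2$. This proves (a). At $u_*$ we have $E=-b$. So
$\partial_\psi\HH_0=0$, $\partial^2_\psi\HH_0=-4b$, and
$\partial_u\HH_0=\partial_u(|\Gamma\Psi_0|-b)\ne0$. Since $du/d\theta\ne0$
at $\theta_*$, part (b) follows.

\emph{Part (c).} Add a small weight at the angle $\theta'$, where the phase
is $\psi'$. Put $v=2\cos\theta'$ and $t=2\cos(\theta-\theta')$. Per unit of
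added weight, the first variations of $U$, $L[z]$, $L[Uz]$ and
$\mathcal C(Uz)$ are $e^{i\psi'}$ times $t$, $1$, $2v$ and $v(u+t)$,
respectively. The variation of $\Psi$ is thus $e^{i\psi'}J(u,v,t)$, where
\[
J(u,v,t)=2ut+\beta_1(u+v+t)+\beta_2v(u+t).
\]
The variation of $\HH$ is
\[
\mathcal K=-\frac43(ut-2v)\cos\psi'
-\re\Bigl\{\Gamma e^{i\psi'}\bigl[e^{-2i\psi}J(u,v,t)-J(2,v,v)\bigr]\Bigr\},
\]
continued analytically from real arguments.

Set $u=v=u_*$ and $\psi=\psi'=\psi_*$. Then $J(2,u,u)=J_0$ and
$J(u,u,t)=J_0+(t-2)J_1$, where
\[
21J_0=-6u^2+28u-44+2i\omega(2-u^2),\qquad
21J_1=36u-22+2i\omega(1-u).
\]
It follows that $\partial_{\psi'}\mathcal K=k_0+(t-2)k_1$, with
\[
k_0=-2\sin\psi_*\,\re(\Gamma J_0),\qquad
k_1=\tfrac43u_*\sin\psi_*+\im(\Gamma e^{-i\psi_*}J_1).
\]

The weight in (c) places $w/2$ at $\theta_*$, where $t=2$ and
$\psi'=\psi_*+W$. It places $\bar w/2$ at $-\theta_*$, where $t=u_*^2-2$
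and $\psi'=\psi_*+\overline W$. The bilinear term therefore has the stated
form, with
\[
K_2=-\tfrac12(u_*^2-4)k_1,\qquad K_1=k_0-K_2 .
\]
It remains to show that $k_0$ and $k_1$ have the same strict sign.

At $u_*$, the relation $E=-b$ shows that $e^{2i\psi_*}$ is a positive
multiple of $-(X+\chi Y)+i(\chi X-Y)$. Since $X<-1.3$, $-4.9<Y<0$ and
$\chi>15$, this number lies in the open fourth quadrant. So
$\psi_*\in(-\pi/4,0)$ modulo $\pi$. Adding $\pi$ reverses the signs of both
$k_0$ and $k_1$, so we may compute with $\psi_*$ in this interval.

The real and imaginary parts of $J_0$ are negative. Hence
$\re(\Gamma J_0)<0$ and $k_0<0$. The arguments of $\Gamma$, $e^{-i\psi_*}$
and $J_1$ lie in $(-\pi/2,-\pi/4)$, $(0,\pi/4)$ and $(-\pi/2,0)$,
respectively. Their sum lies in $(-\pi,0)$, so $k_1<0$. Therefore
$K_1K_2<0$.
\end{proof}

\section{Emulation Near a Nilpotent Point}\label{app:real}

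This appendix proves the auxiliary lemma used in Lemma~\ref{lem:weight}. It
does not involve the rendezvous model, and we claim no novelty for it. It
follows the realization method of \cite{Polacik,Vakulenko}. Amplitude
equations are realized by scalar delay equations in \cite{CL}, and the
final rescaling is the usual one for nilpotent singularities \cite{BIR}.
Throughout, $G$ and $\delta$ are fixed.

\begin{lemma}\label{lem:quad}
Some real system
\begin{equation}\label{eq:quad}
\dot x_j=x_j^2+\nu_j+\sum_kM_{jk}x_k,\qquad 1\le j\le d,
\end{equation}
$\delta$-emulates $G$.
\end{lemma}

\begin{proof}
Embed $B$ in a Euclidean space and extend $G$ so that $B$ is normally
attracting. Approximate the extension in $C^1$ by a polynomial field. A
product is a difference of squares. So the components of this field are
affine functions of $x$ and of finitely many quantities $q_j=\ell_j^2$,
where $\ell_j$ is affine in $x,q_1,\dots,q_{j-1}$.

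Introduce new variables $y_j$, and define recursively the affine functions
$\hat\ell_j=\ell_j(x,\hat q_1,\dots,\hat q_{j-1})$ and
$\hat q_j=(y_j-\hat\ell_j)/\kappa$. Replace $q$ by $\hat q$ in the equation
for $x$, and let
\[
\vep\dot y_j=-y_j+\hat\ell_j+\kappa y_j^2 .
\]
For small $\kappa$, the fast system has an equilibrium with
$y_j=\hat\ell_j+\kappa\hat\ell_j^2+O(\kappa^2)$. There
$\hat q_j=q_j+O(\kappa)$ in $C^1$, by induction on $j$. The fast Jacobian
is triangular with diagonal $-1+O(\kappa)$, so it contracts a weighted
norm.

Fix a small $\kappa$ and apply Lemma~\ref{lem:limit}. Then add a small
nonzero multiple of $x_j^2$ to each $\dot x_j$, and rescale each variable
to obtain \eqref{eq:quad}.
\end{proof}

\begin{lemma}\label{lem:wave}
There are a finite set $\Lambda=-\Lambda$ of nonzero integers and a system
\begin{equation}\label{eq:wave}
\dot A_\ell=\mu_\ell A_\ell
+c_\ell\sum_{\substack{\ell',\ell''\in\Lambda\\ \ell'+\ell''=\ell}}
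A_{\ell'}A_{\ell''},\qquad \ell\in\Lambda,
\end{equation}
with all $c_\ell\ne0$, that $\delta$-emulates $G$. Here changing the sign
of $\ell$ conjugates $A_\ell$, $\mu_\ell$ and $c_\ell$.
\end{lemma}

\begin{proof}
Start from \eqref{eq:quad}. Let the positive elements of $\Lambda$ be
$10^j$, $2\cdot10^j$, $3\cdot10^j$ and $10^j+10^k$, for
$1\le j,k\le d$ with $j\ne k$. Call the corresponding amplitudes $a_j$,
$b_j$, $e_j$ and $f_{jk}=f_{kj}$. Give the last three kinds the linear
coefficient $-1/\vep$. After renaming the coefficients, \eqref{eq:wave}
reads
\begin{gather*}
\dot a_j=\mu_ja_j
+2c_j\Bigl(b_j\bar a_j+e_j\bar b_j+\sum_{k\ne j}f_{jk}\bar a_k\Bigr),\\
\vep\dot b_j=-b_j+S_j(a_j^2+2e_j\bar a_j),\qquad
\vep\dot e_j=-e_j+2T_ja_jb_j,\qquad
\vep\dot f_{jk}=-f_{jk}+2T_{jk}a_ja_k .
\end{gather*}
Choose nonzero $c_j$ with pairwise nonreal ratios. Let $\mu_j$, $T_j$,
$T_{jk}$ and $S_j-i/c_j$ be $O(\eta)$, with $\eta>0$ small. The fast system
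is affine, and it is stable for small $\eta$. Eliminating it, and writing
$R_j=|a_j|^2$, gives
\[
\frac{\dot a_j}{a_j}=\mu_j+2c_j\Bigl(S_jR_j+T_j(4S_j^2+2|S_j|^2)R_j^2
+2\sum_{k\ne j}T_{jk}R_k\Bigr)+O(\eta^2).
\]
The right side, including the error, depends only on $R$. So the reduced
system is a torus extension of a system for $R$.

We have $4S_j^2+2|S_j|^2\ne0$. Also $\re(c_jT_{jk})$ and $\re(c_kT_{jk})$
can be prescribed independently. We can therefore arrange
\[
\dot R_j=\eta R_j\bigl(R_j^2+l_j(R)\bigr)+O(\eta^2)
\]
for arbitrary real affine functions $l_j$. Put $R_j=1+hx_j$, and choose
$l_j$ so that $R_j^2+l_j(R)$ is $h^2$ times the right side of
\eqref{eq:quad}. In the time $\eta ht$, we obtain \eqref{eq:quad} by
letting $\eta\to0$ and then $h\to0$.

Now fix $h$, then $\eta$, then $\vep$, using Theorem~\ref{thm:persist} and
Lemma~\ref{lem:limit}. A last small perturbation makes every $c_\ell$
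nonzero.
\end{proof}

\begin{lemma}\label{lem:nil}
There is $n\ge3$ such that every family of vector fields on a Banach space
that unfolds a nilpotent point of order $n$ contains a system that
$\delta$-emulates $G$.
\end{lemma}

\begin{proof}
We first find a real monic polynomial $P$ such that the scalar equation
$P(d/dt)X=X^2$ $\delta$-emulates $G$. Start from \eqref{eq:wave} and put
$P_0(p)=\prod_{\ell\in\Lambda}(p-i\ell)$. Every nonzero complex number has
a cube root with positive real part. So we can choose $d_\ell$ with
$\re d_\ell>0$, $d_{-\ell}=\bar d_\ell$ and
$d_\ell^3=1/(c_\ell P_0'(i\ell)^4)$. Set
\[
P(p)=\prod_{\ell\in\Lambda}(p-i\ell-\vep\mu_\ell)(p-i\ell+hd_\ell)^3 .
\]
As $\vep\to0$, the residue $r_\ell$ of $1/P$ at $i\ell+\vep\mu_\ell$ tends
to $h^{-3}c_\ell(1+O(h))$. By partial fractions, the scalar equation is
equivalent to
\[
\dot Y_\ell=(i\ell+\vep\mu_\ell)Y_\ell+r_\ell X^2,\qquad
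\dot Y=A_sY+b_sX^2,\qquad X=\sum_\ell Y_\ell+c_s\cdot Y,
\]
where the matrix $A_s$ has the stable eigenvalues $i\ell-hd_\ell$.

Put $Y_\ell=\vep h^3e^{i\ell t}A_\ell$ and $Y=\vep h^3y$, and use the time
$\vep t$. For fixed $h$ the result has the form \eqref{eq:fastslow}. Its
average is \eqref{eq:wave} with coefficients $c_\ell(1+O(h))$. Fix a small
$h$, round the original time to a multiple of $2\pi$, and apply
Lemma~\ref{lem:limit}. This gives the required $P$. Let $n$ be its degree.

Now take a family as in Definition~\ref{def:nil}. By (iii), for small
$\eta>0$ we can choose the parameter so that the small eigenvalues are
$\eta$ times the roots of $P$. By (i), there are coordinates
$\xi_1,\dots,\xi_n$ on the parameter-dependent center manifold in which the
linear part is the corresponding companion matrix. By (ii), at $\eta=0$ the
coefficient $b$ of $\xi_1^2$ in $\dot\xi_n$ is nonzero.

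Put $\xi_j=\eta^{n+j-1}X_j/b$ and use the time $\eta t$. The linear part
becomes the companion matrix of $P$, and the term $b\xi_1^2$ becomes
$X_1^2$. Every other nonlinear term is $O(\eta)$ in $C^1$ on bounded sets.
The limit is thus $P(d/dt)X_1=X_1^2$, so the flow on the center manifold
$\delta$-emulates $G$ for small $\eta$.

In the original time, the rates along this manifold are $O(\eta)$, while
the contraction toward the center manifold has a rate bounded away from
zero. Hence the manifold is normally attracting in the whole space.
\end{proof}

\end{appendices}
\end{document}
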